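# The Computational Breakdown Point of Compressed Sensing using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal in the range of a $d$-layer ReLU network $G:\mathbb R^k\to\mathbb R^n$ can be recovered from $O(kd\log n)$ heavy-tailed linear measurements, even when a constant fraction $\epsilon$ of them is corrupted. The known estimator solves a non-convex min-max problem. We determine when its guarantee can be met efficiently, for wide networks with Gaussian weights and latent dimension $k\ge\mathrm{poly}(d)$. If $\epsilon\le c/d$, a polynomial-time algorithm meets it with $O(kd)$ measurements. If $\epsilon\ge C/d$, then $k^{O((\epsilon d)^2)}$ measurements suffice, and statistical query algorithms and low-degree tests need $k^{\Omega((\epsilon d)^2)}$, until this number reaches a power of $n$. Thus the statistical breakdown point is a constant, while the computational one is of order $1/d$. Beyond it, the cost of robustness is an arbitrarily large polynomial.

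## 1 Introduction

In compressed sensing we estimate $x^*\in\mathbb R^n$ from $m\ll n$ measurements $y_i=\langle a_i,x^*\rangle+\eta_i$. Bora et al. [2] proposed the prior $x^*=G(z^*)$, where $G$ is a known generative network. They showed that $O(kd\log n)$ Gaussian measurements suffice when $G$ has $d$ ReLU layers.

Jalal, Liu, Dimakis and Caramanis [1] showed that robustness has no statistical cost in this problem. Their median-of-means (MOM) tournament has error $O(\sigma)$, where $\sigma^2$ is the noise variance, with the same number of measurements. It needs only four moments of $a_i$, and it tolerates a constant fraction of arbitrary pairs $(a_i,y_i)$. They take the minimization of its objective as a primitive, and close by asking why this minimization is possible.

Without outliers, the standard answer to such a question uses networks with random weights, for which a gradient method provably succeeds with $k\cdot\mathrm{poly}(d)\log n$ measurements [3, 4, 5]. This suggests a concrete question. On these same networks, is robustness also computationally free?

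We show that it is free up to $\epsilon\asymp1/d$, and we find its price beyond that point. The reason can be seen by expanding $G$ in spherical harmonics of the latent direction. The degrees $1,\dots,D$ carry a fraction $\sqrt D/d$ of the variance of $G$. Outliers and heavy tails together can hide a fraction $\epsilon$ of the variance from efficient algorithms, even when the measurements are almost noiseless and the signal remains identifiable. The first visible degree is therefore $D\asymp(\epsilon d)^2$, and reading it takes $k^{\Theta(D)}$ measurements.

### 1.1 Contributions

- **(Algorithm)** We give a polynomial-time algorithm with the error guarantee of [1], under heavy tails and outliers in both $a_i$ and $y_i$. It uses $O(kd)$ measurements for $\epsilon\le c/d$, and $k^{O(1+(\epsilon d)^2)}$ for every small constant $\epsilon$ (Theorem 5.5).
- **(Lower bound)** In exactly the measurement and contamination model of [1], we prove statistical query (SQ) and low-degree lower bounds of $k^{\Omega((\epsilon d)^2)}$ (Theorem 5.6). For width $n$, the two bounds meet at $\min\{n,k^{(\epsilon d)^2}\}^{\Theta(1)}$ (Corollary 5.7).
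- **(Role of the measurements)** For Gaussian measurements the threshold moves from $1/d$ to $1/\sqrt d$, up to a logarithm. An unknown anisotropy larger than $C/\sqrt d$ causes the same hardness with no outliers at all (Theorem 5.8).

### 1.2 Related work

Efficient recovery under random ReLU priors began with Hand and Voroninski [3] and Huang et al. [4]. Cocola [5] allowed contractive layers, and our Lemma 5.1 is a variant of his range-restricted weight condition. These works do not cover outliers. Random generative priors are also known to remove the computational gap of spiked matrix models [6]. Yi et al. [7] treat outliers in $y$ only, and Wei et al. [8] treat heavy tails without outliers. We know of no earlier polynomial-time guarantee in the model of [1], and of no lower bound that isolates the computational cost of its outliers.

Quadratic SQ gaps are known for robust sparse mean estimation [11], robust regression with unknown covariance [12] and robust matrix sensing [13]. More recent barriers for unstructured regression concern ill-conditioned designs [14] and high accuracy under response contamination [15]. In our main result the design is isotropic, the barrier is to any nontrivial recovery, and the exponent is set by the depth of the prior.

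We borrow several ideas. Robust mean estimation [9] was used to estimate gradients in [10]. Spherical smoothing of a landscape appears in [20], and searching a net of a leading singular subspace appears in [19]. Our last step is a tournament [21] with Birgé's selection rule [22]. The lower bound uses pairwise correlations [16], hidden directions [11, 12] and the link between SQ and low-degree tests [17]. Erasing low-degree structure is a familiar strategy in agnostic learning [18]. The kernel of a random ReLU network is due to [23]. Its $1/d$ angle contraction is known [24], and its effect on statistical recovery is studied in [26]. Reading its coefficients as a probability law follows [25].

## 2 Notation

The letters $c,C$ denote positive constants that depend only on the moment constant $K$ below. They may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. Numbered constants are fixed and absolute.

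We write $\mathbb S$ for the unit sphere of $\mathbb R^k$, $g$ for a uniform point of $\mathbb S$, and $\Pi_V$ for the projection onto $V$. Norms are Euclidean for vectors and tensors, and spectral for matrices. The Gegenbauer polynomials of $\mathbb S$ are $P_j$, with $P_j(1)=1$. The unit vector $Y_j(z)$ is the normalized projection of $z^{\otimes j}$ onto the traceless symmetric tensors, a space of dimension $N_j\le k^j$. Running times count real arithmetic operations. Appendix H lists the results we quote.

## 3 Problem formulation

The generator is
$$G(z)=\mathrm{relu}(W_d\cdots\mathrm{relu}(W_1z)\cdots).$$
The matrices $W_i\in\mathbb R^{n_i\times n_{i-1}}$ have independent $N(0,2/n_i)$ entries, with $n_0=k$ and $n_-\le n_i\le n_d=n$ for $i\ge1$. The signal is a fixed vector $x^*=G(z^*)$. We put $R=\|z^*\|$ and $\bar z=z^*/R$.

**Assumption 1 (Heavy-tailed inliers).** Under the inlier law $\mathcal P$, we have $y=\langle a,x^*\rangle+\eta$, where $\mathbb E\,aa^\top=I$ and $\mathbb E\langle a,u\rangle^4\le K^4\|u\|^4$ for all $u$. The noise $\eta$ is independent of $a$, with mean zero and variance $\sigma^2$.

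**Definition 1 (Corruption).** Samples are *$\epsilon$-corrupted* if they are i.i.d. from a law within total variation distance $\epsilon$ of $\mathcal P$. They are *Huber-corrupted* if this law is $(1-\epsilon)\mathcal P+\epsilon\mathcal Q$ for some law $\mathcal Q$.

Assumption 1 with Huber corruption is the model of [1]. Our main lower bound holds in that model, and our algorithm handles all $\epsilon$-corrupted samples. Algorithms know $G$, $K$ and $\epsilon$, but not the law of $a$. Ours does not need $\sigma$.

**Definition 2 (Statistical queries).** An SQ algorithm with tolerance $\tau$ adaptively chooses functions $f(a,y)\in[-1,1]$. For each one it receives the mean of $f$ under the corrupted law, up to an adversarial error $\tau$. Its computation is unrestricted. As usual, $\tau^{-2}$ plays the role of the sample size.

## 4 Our Algorithm

### 4.1 Robust projections

The data enter through one routine. Given a subspace $V$ and a center $x$, the vector $(y-\langle a,x\rangle)\Pi_Va$ has inlier mean $\Pi_V(x^*-x)$. Let $\mathrm{Proj}(V,x)$ be $\Pi_Vx$ plus the robust estimate of this mean from Theorem H.1. A call has *accuracy $\alpha$* if
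$$\|\mathrm{Proj}(V,x)-\Pi_Vx^*\|\le\alpha\,(\|x^*-x\|+\sigma).$$

The task is to find small subspaces that contain enough of the signal. We use harmonics of degree about $D$, then smoothed tangent spaces, and finally true tangent spaces.

Let $\Lambda_z$ be the product of the weight matrices after zeroing the rows whose pre-activation at $z$ is not positive. Then $G(z)=\Lambda_zz$. The constants $c_0$ and $C_1$ below come from Lemmas 5.1 and 5.2.

**Algorithm 1.** *Parameters: integers $D\ge0$ and $T\ge1$.*

1. **Anchor.** Start from $x_0=0$ and repeat $x_0\leftarrow\mathrm{Proj}(\mathrm{span}\,G(e_1),x_0)$ for $\lceil\log_2 2d\rceil$ rounds. If $x_0$ is a negative multiple of $G(e_1)$, reset it to $0$.

2. **Starting list.** Put $\mathcal L=\{\pm e_1\}$. If $D\ge1$, form $B_j=N_j\mathbb E[G(g)Y_j(g)^\top]$ for $1\le j\le C_1D$, and let $V$ be their joint column span. Compute the tensors $F_j=B_j^\top\mathrm{Proj}(V,x_0)$ from a single call. Let $E_j$ be the span of the top $j$ left singular vectors of the $k\times k^{j-1}$ flattening of $F_j$. Add a $j^{-1/2}$-net of the unit sphere of each $E_j$ to $\mathcal L$.

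3. **Smoothed descent.** For each $z\in\mathcal L$, start with $\theta=\theta_0:=\min\{\pi/2,\,8\sqrt{C_1/D}\}$, where $\theta_0=\pi/2$ if $D=0$. While $\theta>c_0/(20d)$:
   - form $B=(k-1)\,\mathbb E[G(z\cos\theta+u\sin\theta)u^\top]$, where $u$ is a uniform unit vector of $z^\perp$;
   - let $\hat w\in z^\perp$ be the unit vector in the direction of $B^\top\mathrm{Proj}(\mathrm{col}\,B,x_0)$, chosen arbitrarily if this vector vanishes;
   - set $z\leftarrow z\cos(\theta/4)+\hat w\sin(\theta/4)$ and $\theta\leftarrow7\theta/8$.

4. **Local descent.** For each resulting $z$, put $\hat R=\langle G(z),\mathrm{Proj}(\mathrm{span}\,G(z),x_0)\rangle$, and discard $z$ if $\hat R\le0$. Put $z_0=\hat Rz$ and $s_i=2^{-i}c_0\hat R/(4d)$. For $0\le i<T$, let $z_{i+1}$ be the point of $\frac{s_{i+1}}{4\sqrt k}\mathbb Z^k$ nearest to
$$z_i+\Lambda_{z_i}^\top\big(\mathrm{Proj}(\mathrm{col}\,\Lambda_{z_i},G(z_i))-G(z_i)\big).$$

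5. **Tournament.** The candidates are $x_0$ and all the $G(z_i)$. For each pair $x\ne x'$, compute $\mathrm{Proj}(\mathrm{span}(x-x'),(x+x')/2)$. The candidate whose projection onto this line is nearer to the result wins. The score of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Output a candidate $\hat x$ of least score.

**Computational considerations.** Each round uses a fresh batch of samples, shared by all members of $\mathcal L$. The exceptions are the $T$ iterations of Step 4, which share one batch, and the matches of Step 5, which share another. The matrices $B$ and $B_j$ are computed by averaging evaluations of $G$, which uses no measurements.

## 5 Theoretical results

We first state the properties of $G$ that both bounds use. Proofs are in the appendices.

### 5.1 Regularity and the spectrum of a deep generator

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and let $\xi$ be the $d$-fold composition of $\kappa$.

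**Definition 3.** $G$ is *$\delta$-regular* if

- (R1) $|\langle G(z),G(z')\rangle-\xi(\langle z,z'\rangle)|\le\delta$ for all $z,z'\in\mathbb S$;
- (R2) $\|\Lambda_z^\top\Lambda_{z'}-I\|\le1/8$ for all nonzero $z,z'$ with $\angle(z,z')\le c_0/d$.

**Lemma 5.1.** *There is an absolute constant $c_0\le1/4$ with the following property. If $\delta\le c/d^2$ and $n_-\ge Cd^2(kd\log n)^3/\delta^2$, then $G$ is $\delta$-regular with probability at least $1-1/n$.*

The theorems below hold for every regular network. Write $\xi=\sum_{j\ge0}p_jP_j$. The coefficient $p_j\ge0$ is the energy in degree $j$ at infinite width, and $v_0^2=\sum_{j\ge1}p_j$ is the total variance.

**Lemma 5.2.** *(a) For $\theta\in[0,\pi]$,*
$$1-\xi(\cos\theta)\asymp\min\{\theta,1/d\}^2,\qquad \xi'(\cos\theta)\lesssim(1+d\theta)^{-3}.$$
*The second bound is two-sided for $\theta\le\pi/2$.*

*(b) There is an absolute constant $C_1$ such that, for $k\ge Cd^{10}$ and integers $1\le D\le d^2$,*
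$$v_0^2\asymp d^{-2},\qquad\sum_{1\le j\le D}p_j\lesssim\frac{\sqrt D}{d^3},\qquad\sum_{D/C_1\le j\le C_1D}p_j\gtrsim\frac{\sqrt D}{d^3}.$$

In particular, $G(\mathbb S)$ has diameter $O(1/d)$ when $\delta\le d^{-2}$. For a unit vector $z^*$, error $O(1/d)$ is therefore achieved without looking at the data.

### 5.2 Main results

The first lemma says that a component carrying much more than an $\epsilon$ fraction of the variance can be estimated.

**Lemma 5.3.** *Fix $x$, a subspace $V$ of dimension $r$, and $L\ge1$. Run $\mathrm{Proj}(V,x)$ on $b$ samples that are $\epsilon$-corrupted, where $\epsilon+(r+L)/b\le c$. With probability at least $1-e^{-L}$, the call has accuracy $C\sqrt{\epsilon+(r+L)/b}$.*

The second says that removing a fraction $\sqrt D/d$ of the variance leaves almost orthogonal signals.

**Lemma 5.4.** *Let $k\ge Cd^{10}$, let $1\le D\le cd^2$ be an integer, and let $G$ be $\delta$-regular with $\delta=k^{-CD}$. Put $\mu=\mathbb EG(g)$ and $v_z=G(z)-\mu$. There are a nonzero subspace $V$ and a set $Z\subset\mathbb S$ with $|Z|\ge e^{c\sqrt k}$ such that $\ell_z=\Pi_Vv_z$ and $h_z=v_z-\ell_z$ satisfy, for all distinct $z,z'\in Z$,*
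$$\big|\|v_z\|^2-v_0^2\big|\le4\delta,\qquad\rho_z^2:=\frac{\|\ell_z\|^2}{\|v_z\|^2}\le\frac{C\sqrt D}{d},\qquad\frac{|\langle h_z,h_{z'}\rangle|}{\|h_z\|\|h_{z'}\|}\le k^{-D/5}.$$

**Theorem 5.5 (Efficient recovery).** *Suppose we observe $m$ samples that are $\epsilon$-corrupted under Assumption 1, with $\epsilon\le c$. Let $T\le2^k$ and $\Delta=1+(\epsilon d)^2$. Assume either*

- *(a) $\epsilon\le c/d$, $k\ge4$, $G$ is $ck^{-2}d^{-3}$-regular, and $m\ge Ckd$; or*
- *(b) $k\ge Cd^{10}$, $G$ is $k^{-C\Delta}$-regular, and $m\ge k^{C\Delta}$.*

*Then Algorithm 1, with a suitable $D=O(\Delta)$, runs in time $\mathrm{poly}(m,n,T)$. For each $z^*$, with probability at least $1-e^{-k}$, it returns $\hat x$ in the range of $G$ with*
$$\|\hat x-x^*\|\le C\sigma+2^{-T}\|z^*\|.\tag{1}$$
*If $\sigma\le\|z^*\|/d$, the term $C\sigma$ improves to $C\sigma\sqrt{\epsilon+k/m}$.*

**Theorem 5.6 (Lower bound).** *Let $k\ge Cd^{10}$, $C/d\le\epsilon\le c$ and $e^{-k^{1/4}}\le\sigma\le c/d^2$. Let $G$ be $k^{-C(\epsilon d)^2}$-regular. There are a finite set $Z\subset\mathbb S$ and Huber-corrupted laws $\mathcal D_z$ for $z\in Z$, whose inliers satisfy Assumption 1 with $z^*=z$ and $K=4$, such that the following hold for uniform $z\in Z$.*

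- *(a) Every SQ algorithm with at most $e^{k^{1/4}}$ queries of tolerance $k^{-c(\epsilon d)^2}$ has error at least $c/d$ with probability at least $1-e^{-c\sqrt k}$.*
- *(b) There is a law $\mathcal D_0$ such that, for $m\le k^{c(\epsilon d)^2}$ and every polynomial $F$ of degree at most $k^{1/5}$ in the $m$ samples,*
$$\big|\mathbb E_z\mathbb E_{\mathcal D_z^m}F-\mathbb E_{\mathcal D_0^m}F\big|\le k^{-c}\sqrt{\mathrm{Var}_{\mathcal D_0^m}F}.$$

**Corollary 5.7.** *Let every layer have width $n\ge k^C$, and let $K\ge4$, $k\ge Cd^{10}$ and $C/d\le\epsilon\le c$. Put $M=\min\{n,k^{(\epsilon d)^2}\}$. With probability at least $1-1/n$ over $G$, guarantee (1) with $T=k$ is achievable in polynomial time from $M^C$ samples. Every SQ algorithm that achieves it needs tolerance below $M^{-c}$ or more than $e^{k^{1/4}}$ queries.*

**Theorem 5.8 (Other measurement laws).**

- *(a) Let the inlier $a$ be standard Gaussian, let $\eta$ be Gaussian, and let the samples be $\epsilon$-corrupted with $1/d\le\epsilon\le c$. Then (1) holds in polynomial time under hypothesis (b) of Theorem 5.5, with $\Delta=1+\epsilon^4d^2\log^4(1/\epsilon)$. For $\epsilon\ge C/\sqrt d$, Theorem 5.6 holds in this model with $(\epsilon d)^2$ replaced by $\epsilon^4d^2$.*
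- *(b) Suppose there are no outliers, but isotropy is weakened to $\|\mathbb Eaa^\top-I\|\le\lambda$. Then Theorems 5.5 and 5.6 hold in this model with $\epsilon$ replaced by $\lambda^2$ in their hypotheses and bounds. The hard measurement vectors are $O(1)$-sub-Gaussian.*

**Sample complexity.** On the instances of Theorem 5.6, the MOM estimator of [1] has error $O(\sigma)$ from $O(kd\log n)$ samples, and $\sigma$ may be exponentially small in $k^{1/4}$. The algorithms covered by that theorem do no better, up to a constant, than ignoring the data. For fixed $\epsilon$, the exponent of this gap grows without bound as the depth increases.

**Robustness.** Heavy tails leave the statistical breakdown point constant, but they lower the computational one from about $1/\sqrt d$ to $1/d$. Theorem 5.8(b) also bears on the clean problem. The analyses [3, 4, 5] require the measurements to be isometric up to $1/\mathrm{poly}(d)$, and our result indicates that some such requirement is necessary when the design law is unknown.

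**Scope.** The lower bounds concern SQ algorithms and low-degree tests. For general polynomial-time algorithms they are evidence of hardness, not a proof. The upper and lower exponents agree up to a constant factor. We do not analyze the descent-ascent heuristic of [1], and we make no claim about trained weights.

## 6 Conclusion

For wide random generators, the guarantee of the MOM tournament is efficiently attainable while the outlier fraction is below the reciprocal of the depth. Above that level, the cost is governed by how much variance the generator has in low degrees. This quantity can be estimated from evaluations of $G$ alone. It would be useful to learn whether it predicts robustness for trained generators, and whether training can increase it.

## A Proof of Lemma 5.1

Let $\Lambda_z^i$ be the analogue of $\Lambda_z$ for the first $i$ layers. By Sauer's lemma, applied layer by layer, it takes at most $(n+1)^{ki}$ values.

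Condition on $W_1,\dots,W_{i-1}$. Let $E$ be the column span of two possible values of $\Lambda^{i-1}$, so $\dim E\le2k$. Restricted to $E$, the rows of $\sqrt{n_i/2}\,W_i$ are standard Gaussian vectors $w_j$. For nonzero $r,s\in E$ put
$$\hat Q_{r,s}=\frac2{n_i}\sum_j\mathbf 1\{\langle w_j,r\rangle>0,\ \langle w_j,s\rangle>0\}\,w_jw_j^\top,\qquad Q_{r,s}=\mathbb E\hat Q_{r,s}.$$
For a unit vector $u\in E$, the number $u^\top\hat Q_{r,s}u$ is twice the integral over $t>0$ of the empirical measure of
$$\{w:\langle w,r\rangle>0,\ \langle w,s\rangle>0,\ \langle w,u\rangle^2>t\}.$$
These sets are Boolean combinations of four halfspaces, so their VC dimension is $O(k)$.

Take $L=5kd\log(n+1)$. With probability $1-2e^{-L}$, all these empirical measures are within $C\sqrt{L/n_-}$ of their means, and $\max_j\|w_j\|^2\le CL$. Integrating up to $t=CL$ and bounding the Gaussian tail beyond it gives
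$$\sup_{r,s}\|\hat Q_{r,s}-Q_{r,s}\|\le\delta_0:=CL^{3/2}/\sqrt{n_-}.$$
By a union bound, this holds for all $i$ and $E$ with probability at least $1-1/n$. The width assumption gives $d\delta_0\le c\delta$.

We have $Q_{r,r}=I$ and $r^\top Q_{r,s}s=\|r\|\|s\|\kappa(\cos\angle(r,s))$. So each layer changes $\|\Lambda_z^ix\|^2$ by a factor $1\pm\delta_0$. Moreover, the cosines $q_i$ between the layer-$i$ images of $z,z'\in\mathbb S$ satisfy $|q_i-\kappa(q_{i-1})|\le3\delta_0$. Since $\kappa$ is 1-Lipschitz, (R1) follows.

Now let $\angle(z,z')\le c_0/d$. Since $\kappa(q)\ge q$, we have $q_i\ge q_0-3d\delta_0$. Hence all intermediate angles are at most $Cc_0/d$, provided $\delta\le c_0^2/d^2$. Also,
$$I-Q_{r,s}=2\,\mathbb E\big[\mathbf 1\{\langle w,r\rangle>0\ge\langle w,s\rangle\}\,ww^\top\big]$$
has norm at most $\angle(r,s)$, by polar coordinates in the plane of $r$ and $s$. For unit vectors $x,x'$, each layer therefore changes $\langle\Lambda_z^ix,\Lambda_{z'}^ix'\rangle$ by at most $2(Cc_0/d+\delta_0)$. Summing over the layers gives (R2) when $c_0$ is small. ∎

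## B Proof of Lemma 5.2

We have $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(q)=\frac12+\frac1\pi\arcsin q$. Hence $\xi$ is nondecreasing and convex on $[-1,1]$, and $\xi(q)=\mathbb Eq^J$ for a random integer $J\ge0$.

**(a)** Put $\theta_0=\theta>0$ and $\cos\theta_{i+1}=\kappa(\cos\theta_i)$. The identity
$$\cos\theta_{i+1}-\cos\theta_i=(\sin\theta_i-\theta_i\cos\theta_i)/\pi$$
gives $0<\theta_{i+1}<\theta_i$ and $\theta_{i+1}=\theta_i\big(1-\theta_i/(3\pi)+O(\theta_i^2)\big)$.

So $1/\theta_{i+1}-1/\theta_i$ is a positive continuous function of $\theta_i\in(0,\pi]$ with limit $1/(3\pi)$ at zero. It is bounded above and below by positive constants, whence $\theta_i\asymp\theta/(1+i\theta)$. This proves the first claim.

By the chain rule, $\xi'(\cos\theta)=\prod_{i<d}(1-\theta_i/\pi)$. For $\theta\le\pi/2$,
$$\log(1-\theta_i/\pi)=3\log(\theta_{i+1}/\theta_i)+O(\theta_i^2),\qquad\sum_i\theta_i^2=O(1).$$
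Thus $\xi'(\cos\theta)\asymp(\theta_d/\theta)^3\asymp(1+d\theta)^{-3}$. Convexity extends the upper bound to $\theta\le\pi$.

**(b)** Put $M(t)=\mathbb E[J\,\mathbf 1\{J\le t\}]$. It vanishes for $t<1$. For $t\ge1$, part (a) gives
$$M(t)\le2\xi'\big(1-\tfrac1{2t}\big)\lesssim t^{3/2}/d^3.$$
Summing over dyadic ranges gives $\Pr(1\le J\le D)\lesssim\sqrt D/d^3$.

At $q=1-1/D$, part (a) gives $\mathbb E[Jq^{J-1}]=\xi'(q)\gtrsim D^{3/2}/d^3$. The values of $J$ outside $[D/C_1,C_1D]$ contribute at most
$$M(D/C_1)+\sum_{i\ge0}M(2^{i+1}C_1D)\,e^{1-2^iC_1}.$$
For large $C_1$, this is at most half of $\xi'(q)$. Hence $\Pr(D/C_1\le J\le C_1D)\gtrsim\sqrt D/d^3$.

It remains to pass from powers to harmonics. Let $(A_i)$ be the chain, independent of $J$, that starts at $0$ and moves from $j$ down with probability $j/(2j+k-2)\le j/k$, and up otherwise. By (H2), $q^i=\mathbb EP_{A_i}(q)$, so $p_j=\Pr(A_J=j)$. We have
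$$\Pr(A_i\ne i)\le i^2/k,\qquad\Pr(A_i\le D)\le(D+1)^2/k\quad\text{for }i>D.\tag{2}$$
For the second bound, note that $A_i\le D$ forces one of the last $D+1$ steps to go down from a state at most $D+1$.

Since $k\ge Cd^{10}$, (2) transfers both estimates on $J$ to $(p_j)$. Finally, $v_0^2\le\Pr(J\ge1)=1-\xi(0)\lesssim d^{-2}$, and the case $D=d^2$ gives $v_0^2\gtrsim d^{-2}$. ∎

## C Proof of Lemma 5.3

Couple the samples with i.i.d. inliers so that each pair differs with probability at most $\epsilon$. With probability $1-e^{-L}/2$, at most $2\epsilon b+CL$ pairs differ. For a unit vector $u\in V$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathcal P}\big[(y-\langle a,x\rangle)^2\langle a,u\rangle^2\big]\le K^4\|x^*-x\|^2+\sigma^2.$$
This bounds the norm of the covariance, and the trace is at most $r$ times larger. Apply Theorem H.1. ∎

## D Proof of Lemma 5.4

Let $\psi(z)=(\sqrt{N_j}\,Y_j(z))_{0\le j\le D}\in\mathbb R^r$. Then $\|\psi(z)\|^2=r\le2k^D$. Put
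$$B=\mathbb E[G(g)\psi(g)^\top],\qquad G_{\rm lo}(z)=B\psi(z),\qquad G_{\rm hi}=G-G_{\rm lo}.$$
The first column of $B$ is $\mu$.

Projection onto the degrees at most $D$ has kernel $\langle\psi(z),\psi(g)\rangle$, so its norm on $L^\infty(\mathbb S)$ is at most $r$. Applying such projections to both variables of (R1) gives
$$\langle G_{\rm hi}(z),G_{\rm hi}(z')\rangle=\sum_{j>D}p_jP_j(\langle z,z'\rangle)+O(r^2\delta),$$
$$\|G_{\rm lo}(z)-\mu\|^2=\sum_{1\le j\le D}p_j+O(r^2\delta),\qquad\|B^\top G_{\rm hi}(z)\|\lesssim r^{3/2}\delta.$$
Averaging (R1) also gives $\big|\|v_z\|^2-v_0^2\big|\le4\delta$.

Let $V$ be spanned by the left singular vectors of $B$ with singular value at least $\sqrt\delta$. It is nonzero because $\|\mu\|\gtrsim1$. Then
$$\|\Pi_{V^\perp}(G_{\rm lo}(z)-\mu)\|\le\sqrt{r\delta},\qquad\|\Pi_VG_{\rm hi}(z)\|\lesssim r^{3/2}\sqrt\delta.$$
Hence $\ell_z$ and $h_z$ are within $k^{-2D}$ of $G_{\rm lo}(z)-\mu$ and $G_{\rm hi}(z)$, respectively. Lemma 5.2(b) now gives the bound on $\rho_z$. It also gives $\|h_z\|^2\asymp\sum_{j>D}p_j\asymp d^{-2}$, since $D\le cd^2$.

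Two uniform points of $\mathbb S$ have $|\langle z,z'\rangle|>k^{-1/4}$ with probability at most $2e^{-\sqrt k/2}$. So there is a set $Z$ of $e^{c\sqrt k}$ points whose pairwise inner products $q$ all satisfy $|q|\le k^{-1/4}$.

For such $q$ and $j>D$, use (H3). The number raised to the power $j$ there has modulus at most $\min\{1,|q|+|U|\}$. Also $\|U\|_{L^{D+1}}\lesssim\sqrt{D/k}$ and $D\le k^{1/5}$. Therefore
$$|P_j(q)|\le\big(|q|+\|U\|_{L^{D+1}}\big)^{D+1}\le(2k^{-1/4})^{D+1}\le k^{-(D+1)/5}.$$
Thus $|\langle h_z,h_{z'}\rangle|\lesssim d^{-2}k^{-(D+1)/5}+k^{-2D}$, which gives the last claim. ∎

## E Proof of Theorem 5.5

Let $\delta$ be the regularity parameter in the hypothesis. We compute $B$ and $B_j$ to Frobenius error $\delta$. By Hoeffding's inequality, this takes $\mathrm{poly}(k,d)$ evaluations of $G$ in case (a) and $k^{O(\Delta)}$ in case (b), with total failure probability at most $e^{-k}/10$. These errors are absorbed in the $\delta$-terms below.

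We first analyze each step assuming that its calls are accurate, and then allocate the samples.

**Claim E.1.** *If the calls of Step 1 have accuracy $1/2$, then $\|x^*-x_0\|\lesssim R/d+\sigma$.*

*Proof.* Let $V=\mathrm{span}\,G(e_1)$. By (R1) and Lemma 5.2(a), $\mathrm{dist}(x^*,V)\le\|x^*-RG(e_1)\|\lesssim R/d$. A call replaces $e=\|x_0-\Pi_Vx^*\|$ by at most $(e+\mathrm{dist}(x^*,V)+\sigma)/2$, and initially $e\le2R$. The final reset can only help, because $\langle x^*,G(e_1)\rangle\ge0$. ∎

If $\sigma>R/d$ or $R=0$, then $x_0$ is already a candidate with error $O(\sigma)$. In Claims E.2–E.4 we therefore assume $R>0$ and $\sigma\le R/d$. A call centered at $x_0$ with accuracy $\alpha$ then has error $O(\alpha R/d)$.

**Claim E.2.** *In case (b), let $1\le D\le d^2$ with $D=O(\Delta)$. If the call of Step 2 has accuracy $\alpha$ with $\alpha^2\le c\sqrt D/d$, then some $z\in\mathcal L$ has $\angle(z,\bar z)\le\theta_0$.*

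*Proof.* One of $\pm e_1$ is within angle $\pi/2$ of $\bar z$, so it suffices to find a point within angle $8\sqrt{C_1/D}$.

Let $I$ be the set of $j\in[D/C_1,C_1D]$ with $p_j\ge1/k$. By Lemma 5.2(b), $\sum_{j\in I}p_j\gtrsim\sqrt D/d^3$. By (R1) and (H1), up to errors $k^{O(D)}\delta$,
$$B_j^\top G(\bar z)=p_jY_j(\bar z),\qquad B_i^\top B_j=p_j\,\mathbf 1\{i=j\}\,\mathrm{Id}.$$
In particular, the block matrix $(B_j/\sqrt{p_j})_{j\in I}$ has norm at most $2$. Therefore
$$\sum_{j\in I}\frac{\|F_j-Rp_jY_j(\bar z)\|^2}{p_j}\le\frac{C\alpha^2R^2}{d^2}+R^2k^{O(D)}\delta^2\le\frac{R^2}4\sum_{j\in I}p_j.$$
So some $j\in I$ has $\|F_j-Rp_jY_j(\bar z)\|\le Rp_j/2$, which implies $\langle F_j,Y_j(\bar z)\rangle\ge\frac{\sqrt3}2\|F_j\|>0$. The coefficient $\pi_j$ of (H1) equals $\Pr(A_j=j)\ge1/2$. Hence $\langle F_j,\bar z^{\otimes j}\rangle\ge\|F_j\|/2$.

Let $t\in\mathbb R^k$ be the contraction of $F_j$ with $\bar z^{\otimes(j-1)}$. It has three properties.

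- We have $\langle t,\bar z\rangle\ge\|F_j\|/2$.
- For a unit vector $u\perp\bar z$, the $j$ tensors obtained by replacing one factor of $\bar z^{\otimes j}$ by $u$ are orthonormal. By symmetry, each has inner product $\langle t,u\rangle$ with $F_j$. So $\|t-\langle t,\bar z\rangle\bar z\|\le\|F_j\|/\sqrt j$.
- The distance from $t$ to $E_j$ is at most the $(j+1)$-st singular value of the flattening, which is at most $\|F_j\|/\sqrt j$.

Thus $\mathrm{dist}(\bar z,E_j)\le4/\sqrt j$, and the net contains a point within angle $8/\sqrt j\le8\sqrt{C_1/D}$. ∎

**Claim E.3.** *Let $c_0/(20d)\le\theta\le\pi/2$ and $\angle(z,\bar z)\le\theta$. If a round of Step 3 has accuracy $\alpha$ with $\alpha^2d\theta\le c$, then the new angle is at most $7\theta/8$.*

*Proof.* Write $\bar z=z\cos\phi+w\sin\phi$ with $w\perp z$ a unit vector. If $\phi<\theta/2$, the new angle is at most $3\theta/4$ whatever $\hat w$ is. So let $\phi\in[\theta/2,\theta]$.

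Let $U'$ have density proportional to $(1-x^2)^{(k-2)/2}$ on $[-1,1]$. For a continuously differentiable function $F$, symmetry and integration by parts give
$$(k-1)\,\mathbb E[F(\langle u,w\rangle)u]=\mathbb E[F'(U')]\,w.$$
Define
$$f(\phi)=\sin\theta\sin\phi\;\mathbb E\,\xi'(\cos\theta\cos\phi+U'\sin\theta\sin\phi).$$
By (R1), $B^\top G(\bar z)=f(\phi)w+O(k\delta)$. Applying the same identity to the points $z\cos\theta+u\sin\theta$ and averaging gives $\|B\|^2\le f(\theta)+O(k^2\delta)$.

Put $\Gamma=1/(d^3\theta)$. The function $\xi'$ is nonnegative and nondecreasing, and $U'\ge0$ with probability $1/2$. So Lemma 5.2(a) gives
$$f(\phi)\gtrsim\theta^2\xi'(\cos^2\theta)\gtrsim\Gamma.$$
The arccosine of $1-(1-U')\sin^2\theta$ is at least $c\theta\sqrt{1-U'}$. The same lemma therefore gives
$$f(\theta)\lesssim\Gamma\,\mathbb E(1-U')^{-3/2}\lesssim\Gamma,$$
since the expectation is bounded uniformly in $k\ge4$.

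It follows that $B^\top\mathrm{Proj}(\mathrm{col}\,B,x_0)$ equals $Rf(\phi)w$ up to relative error
$$O\Big(\frac{k\delta}\Gamma+\frac\alpha{d\sqrt\Gamma}\Big)=O\big(kd^3\delta+\alpha\sqrt{d\theta}\big).$$
Hence $\|\hat w-w\|\le1/4$. A step in direction $w$ would leave an angle $\phi-\theta/4\le3\theta/4$. Using $\hat w$ instead adds at most $\frac\pi2\cdot\frac\theta4\cdot\frac14\le\theta/8$. ∎

**Claim E.4.** *Suppose Step 4 starts with $\angle(z,\bar z)\le c_0/(20d)$. Suppose that its first call, and every call made at a $z_i$ with $\|z_i-z^*\|\le s_i$, has accuracy $\alpha\le c$. Then some $i\le T$ has $\|G(z_i)-x^*\|\le1.1\,(11\alpha\sigma+s_T)$. Moreover, $s_0\le0.275\,c_0R/d$.*

*Proof.* By (R1) and $\xi(q)\ge q$, we have $|\hat R-R|\le c_0R/(10d)$. Hence
$$\|z_0-z^*\|\le0.15\,c_0R/d\le s_0\le0.275\,c_0R/d.$$
Any two points of the ball of radius $s_0$ around $z^*$ make an angle at most $c_0/d$, so (R2) applies to them.

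Activation patterns are piecewise constant along a segment, so
$$G(z^*)-G(z_i)=\int_0^1\Lambda_{z_i+t(z^*-z_i)}\,(z^*-z_i)\,dt.$$
By (R2), every $\Lambda_z$ has norm at most $1.1$. If $\|z_i-z^*\|\le s_i$, then
$$\|z_{i+1}-z^*\|\le\frac{s_i}8+1.1\,\alpha\,(1.1s_i+\sigma)+\frac{s_i}{16},$$
where the last term is the rounding error. For $\alpha\le1/10$, this is at most $s_{i+1}$ whenever $s_i\ge11\alpha\sigma$. Take the first $i$ with $s_i<11\alpha\sigma$, or $i=T$ if there is none. ∎

**Claim E.5.** *Suppose a candidate $x$ has error $e$, and all its matches have accuracy $\alpha\le1/2$. Then $\|\hat x-x^*\|\le7e+4\alpha\sigma$.*

*Proof.* Consider an opponent at distance $l$. Along the line joining the two, $x^*$ lies at least $l/2-e$ from the midpoint in the direction of $x$. The call errs by at most $\alpha(l/2+e+\sigma)$. So $x$ wins if $l>l_0:=6e+4\alpha\sigma$. Its score is thus at most $l_0$, while every candidate farther than $l_0$ from $x$ has score above $l_0$. ∎

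**Allocating the samples.** If $\epsilon\le c/d$, take $D=0$; one of $\pm e_1$ is then within angle $\theta_0$ of $\bar z$. Otherwise we are in case (b), and we take $D=\lceil C(\epsilon d)^2\rceil$, which is at most $d^2$ for small $\epsilon$. In both cases, $\epsilon d\theta_0$ and $kd/m$ are below any prescribed constant. Also $|\mathcal L|\le2+k^{O(D)}$, which gives the running time.

Give each step a constant share of the samples. When analyzing a batch we condition on all earlier ones, which fixes the good member of $\mathcal L$. We apply Lemma 5.3 as follows.

- *Step 1.* Use equal batches and $L=k+\log d+C$. The accuracy is at most $1/2$, since $m\ge Ckd$.
- *Step 2, when $D\ge1$.* Here $\dim V\le k^{O(D)}$. With $L=k+C$ we get $\alpha^2\lesssim\epsilon$, which satisfies Claim E.2 by the choice of $D$.
- *Step 3.* Round $i$ has $\theta=(7/8)^i\theta_0$. Give it $c(7/8)^{i/2}m$ samples and $L=k+i+C$. Then
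$$\alpha^2d\theta\lesssim\epsilon d\theta_0+(k+i)(7/8)^{i/2}d/m\lesssim\epsilon d\theta_0+kd/m,$$
as Claim E.3 requires. The hypothesis of Lemma 5.3 holds because $d\theta\ge c_0/20$.
- *Step 4.* The call defining $\hat R$ has its own batch, and fixes $z_0$ and the lattices. By a volume bound, the ball of radius $s_i$ around $z^*$ contains at most $e^{O(k)}$ points of the $i$-th lattice. Since $T\le2^k$, a union bound with $L=Ck$ covers $z_0$ and all these points. The accuracy is $\alpha=C\sqrt{\epsilon+k/m}$.
- *Step 5.* There are $e^{O(k)}$ candidates, so $L=Ck$ gives the same accuracy in every match.

The failure probabilities sum to at most $e^{-k}$. If $\sigma>R/d$ or $R=0$, Claims E.1 and E.5 give error $O(\sigma)$. Otherwise, Claims E.2–E.5 give error at most $C\sigma\sqrt{\epsilon+k/m}+7.7s_T$, and $7.7s_T\le2^{-T}R$. ∎

## F Proof of Theorem 5.6

We first show that it is enough to make the joint law of $\Pi_Va$ and the centered response independent of $z$. We then achieve this with isotropic inliers and Huber outliers.

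### F.1 Hiding a subspace

Take $V$ and $Z$ from Lemma 5.4, and put $u_z=h_z/\|h_z\|$. Suppose the sample $(a,y)$ is a function, not depending on $z$, of a pair $(\omega,\zeta)$ with $\zeta\in V^\perp$.

For each $z\in Z$, let $\mathcal P_z$ be a law of $(\omega,\zeta)$ with $\omega$-marginal $\mathcal P_z^\omega$. Put $t=\langle\zeta,u_z\rangle$, and let $A_z(t\mid\omega)$ be its conditional density. Write $\varphi$ for the standard normal density and $H_j$ for the orthonormal Hermite polynomials. We require that, under $\mathcal P_z$:

- (i) $\zeta-tu_z$ is standard Gaussian on $V^\perp\cap u_z^\perp$, independent of $(\omega,t)$;
- (ii) $\mathbb EH_j(t)^2\le C$ for every $j$;
- (iii) $\mathbb E[A_z(t\mid\omega)/\varphi(t)]\le C/\sigma^2$.

Let $\nu$ be a law of $\omega$ that does not depend on $z$. Let $\nu_z$ be a nonnegative measure with $\nu_z\le\nu$ and $\nu_z\le\mathcal P_z^\omega$. With $\mathcal N$ the standard Gaussian law on $V^\perp$, define
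$$\mathcal D_0=\nu\otimes\mathcal N,\qquad\mathcal D_z=\nu_z(d\omega)\,\mathcal P_z(d\zeta\mid\omega)+(\nu-\nu_z)\otimes\mathcal N.\tag{3}$$

**Proposition F.1.** *If $\sigma\ge e^{-k^{1/4}}$, these laws satisfy conclusion (a) of Theorem 5.6 with tolerance $\tau=k^{-D/20}$, and conclusion (b) for $m\le k^{D/10}$.*

*Proof.* Let $f_z=d\nu_z/d\nu\le1$. By (i),
$$\Psi_z:=\frac{d\mathcal D_z}{d\mathcal D_0}-1=f_z(\omega)\Big(\frac{A_z(t\mid\omega)}{\varphi(t)}-1\Big).$$
Since $f_z^2\nu\le\mathcal P_z^\omega$, condition (iii) gives $\|\Psi_z\|^2\le\beta:=C/\sigma^2$ in $L^2(\mathcal D_0)$.

Put $b_{z,j}(\omega)=\mathbb E_{\mathcal P_z}[H_j(t)\mid\omega]$. By Jensen's inequality and (ii), $\mathbb E_\nu[f_z^2b_{z,j}^2]\le C$. Expanding in Hermite polynomials and using Lemma 5.4, we get for $z\ne z'$
$$|\langle\Psi_z,\Psi_{z'}\rangle|=\Big|\sum_{j\ge1}\langle u_z,u_{z'}\rangle^j\,\mathbb E_\nu[f_zf_{z'}b_{z,j}b_{z',j}]\Big|\le\gamma:=Ck^{-D/5}.$$

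*(a)* Fix a query $f$, and let $Z_f=\{z:\langle f,\Psi_z\rangle>\tau\}$. Then
$$\tau^2|Z_f|^2\le\Big\|\sum_{z\in Z_f}\Psi_z\Big\|^2\le\beta|Z_f|+\gamma|Z_f|^2.$$
Since $\tau^2\ge2\gamma$, we get $|Z_f|\le2\beta/\tau^2$. The same holds for $-f$.

Let the oracle answer with the mean under $\mathcal D_0$ whenever that answer is valid. Fix the algorithm's coins, and consider its run on these answers. This run is valid for all but $4e^{k^{1/4}}\beta/\tau^2\le e^{4k^{1/4}}$ points of $Z$. Distinct signals are at distance at least $\|h_z-h_{z'}\|\gtrsim1/d$, so the output of the run is within $c/d$ of at most one of them. The success probability is at most $(1+e^{4k^{1/4}})/|Z|\le e^{-c\sqrt k}$.

*(b)* Let $s=\lfloor k^{1/5}\rfloor$. The polynomial $F$ is a sum of functions that each depend on at most $s$ samples. Expand the likelihood ratio $\prod_{i\le m}(1+\Psi_z(\omega_i,\zeta_i))$. Terms with more than $s$ factors $\Psi_z$ are orthogonal to $F$. After averaging over $z$, the remaining nonconstant terms have squared norm
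$$\sum_{i=1}^s\binom mi\mathbb E_{z,z'}\langle\Psi_z,\Psi_{z'}\rangle^i\le\sum_{i\ge1}(m\gamma)^i+\frac{s\,(m\beta)^s}{|Z|}\lesssim k^{-D/10}.$$
Here we used $(m\beta)^s\le e^{3k^{9/20}}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### F.2 The heavy-tailed construction

Take $D=\lfloor c(\epsilon d)^2\rfloor\ge1$, with $c$ small enough that $\rho_z\le\sqrt\epsilon/4$ in Lemma 5.4. Fix $z\in Z$, drop it from the subscripts, and write
$$v=\|v\|\big(\rho e+\sqrt{1-\rho^2}\,u\big)$$
with $e\in V$ a unit vector.

Isotropy forces a correlation $\rho$ between $\langle a,v\rangle$ and $\langle a,e\rangle$. We place all of this correlation on a rare set of long rows, where the outliers can cancel it.

**The inliers.** Put $\epsilon'=\epsilon/4$. Let $S=\epsilon'^{-1/4}$ with probability $\epsilon'$ (the *rare* event), and $S=(1+\sqrt{\epsilon'})^{-1/2}$ otherwise. Then $S\ge1/2$, $\mathbb ES^2=1$ and $\mathbb ES^4\le2$.

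Independently, let $X$ be standard Gaussian on $V$, and put $s=\langle X,e\rangle$. Given $(S,X)$, let $U\in[-\sqrt3,\sqrt3]$ have density
$$\frac{1+\vartheta\,\mathbf 1\{\text{rare}\}\,\mathrm{sgn}(Us)}{2\sqrt3},\qquad\vartheta=\rho\sqrt{\frac{2\pi}{3\epsilon'}}\le1.$$
Given $S$ alone, $U$ is uniform with variance one. Since $\mathbb E|U|\cdot\mathbb E|s|=\sqrt{3/(2\pi)}$, we have $\mathbb E[S^2UX]=\rho e$.

Let $X'$ be standard Gaussian on $V^\perp\cap u^\perp$, and let $\eta$ be uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$, both independent of everything else. Define
$$t=\frac{U-\rho s}{\sqrt{1-\rho^2}},\qquad\zeta=tu+X',\qquad a=S(X+\zeta),\qquad y=\langle a,G(z)\rangle+\eta.$$

We have $\mathbb E[S^2tX]=0$ and $\mathbb E[S^2t^2]=(1-2\rho^2+\rho^2)/(1-\rho^2)=1$. So $a$ is isotropic. Given $S$, the $L^4$ norm of $t$ is at most $1.6$, because $\rho\le1/4$. Every unit marginal of $a$ therefore has $L^4$ norm at most $2^{1/4}(3^{1/4}+1.6)<4$. Thus Assumption 1 holds with $K=4$.

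Put
$$\tilde y=\frac{y-\langle a,\mu\rangle}S=\|v\|U+\frac\eta S,\qquad\omega=(S,X,\tilde y).$$
Then $(a,y)$ is a function of $(\omega,\zeta)$ that does not depend on $z$.

**Conditions (i)–(iii).** Condition (i) holds by construction. Next, $|t|\le2+|s|/3$, so $e^{t^2/2}\le e^{4+s^2/9}$, which has bounded mean. Cramér's inequality gives (ii).

Given $(S,X)$, the joint density $p(t,\tilde y)$ is at most $CS/\sigma$, and $\tilde y$ lies in an interval of bounded length. Since $A_z(\cdot\mid\omega)$ integrates to one,
$$\iint\frac{p(t,\tilde y)}{\varphi(t)}\,A_z(t\mid\omega)\,dt\,d\tilde y\lesssim\frac S\sigma\,e^{s^2/9}.$$
Averaging over $(S,X)$ gives (iii).

**The outliers.** Let $v_+=\max_{z\in Z}\|v_z\|+2\sigma$. By Lemma 5.4,
$$v_+/\|v\|\le1+C(d^2\delta+d\sigma)\le1+\epsilon/4.$$
Under $\nu$, let the coordinates of $\omega$ be independent: $S$ is rare with probability $2\epsilon'/(1+\epsilon')$, $X$ is standard Gaussian, and $\tilde y$ is uniform on $[-\sqrt3v_+,\sqrt3v_+]$.

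Under $\mathcal P_z$, the conditional density of $\tilde y$ is supported in this interval and is at most $(1+\mathbf 1\{\text{rare}\})/(2\sqrt3\|v\|)$. Hence
$$\mathcal P_z^\omega\le(1+\epsilon/4)^2\,\nu\le\nu/(1-\epsilon).$$
We may therefore take $\nu_z=(1-\epsilon)\mathcal P_z^\omega$. Then (3) reads $\mathcal D_z=(1-\epsilon)\mathcal P_z+\epsilon\mathcal Q_z$ for a probability law $\mathcal Q_z$. Proposition F.1 proves the theorem. ∎

## G Proofs of Corollary 5.7 and Theorem 5.8

**Corollary 5.7.** By Lemma 5.1, $G$ is $n^{-1/3}$-regular with probability at least $1-1/n$.

For the upper bound, use Theorem 5.5(b) if $n^{1/3}\ge k^{C\Delta}$. Otherwise $n\le M^{O(1)}$, and we ignore the prior. Starting from $x=0$, repeat $x\leftarrow\mathrm{Proj}(\mathbb R^n,x)$ on $k+1$ fresh batches of size $Cn$. Each call has accuracy $1/2$, so the final error is at most $\sigma+2^{-k}R$.

For the lower bound, apply Theorem 5.6 with $\sigma=e^{-k^{1/4}}$ and the largest $\epsilon_1\le\epsilon$ such that $k^{C(\epsilon_1d)^2}\le n^{1/3}$. The assumption on $n$ gives $\epsilon_1\ge C/d$, and $k^{(\epsilon_1d)^2}\ge M^c$. Huber corruption at level $\epsilon_1$ is also Huber corruption at level $\epsilon$. Finally, the right side of (1) is below $c/d$. ∎

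**Theorem 5.8(a).** For Gaussian inliers, $(\Pi_Va,\ y-\langle a,x\rangle)$ is a Gaussian linear model. Its coefficient vector is $\Pi_V(x^*-x)$, and its response variance is $\|x^*-x\|^2+\sigma^2$. Implementing $\mathrm{Proj}$ by Theorem H.2 gives accuracy $C\epsilon\log(1/\epsilon)$ from $\mathrm{poly}(r,L,1/\epsilon)\le k^{O(\Delta)}$ samples. Claims E.1–E.5 use only the accuracy of the calls, so the upper bound follows.

For the lower bound, take $D=\lfloor c\epsilon^4d^2\rfloor$, and put
$$\omega=(\Pi_Va,\ y-\langle a,\mu\rangle),\qquad\zeta=\Pi_{V^\perp}a.$$
Then $t$ is standard normal, and (i) and (ii) hold. The variable $\omega$ depends on $t$ only through $\|h_z\|t+\eta$, so the expectation in (iii) equals $1+\|h_z\|^2/\sigma^2$.

Take $\nu=N(0,I_V)\otimes N(0,v_0^2+\sigma^2)$ and $\nu_z=\min\{\nu,\mathcal P_z^\omega\}$. After normalizing the last coordinate, the covariances of $\nu$ and $\mathcal P_z^\omega$ differ by $O(\rho_z+d^2\delta)$ in Frobenius norm. Pinsker's inequality gives
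$$\mathrm{TV}(\mathcal D_z,\mathcal P_z)\le\mathrm{TV}(\nu,\mathcal P_z^\omega)\le C(\rho_z+d^2\delta)\le\epsilon.$$
Apply Proposition F.1. ∎

**Theorem 5.8(b).** Anisotropy biases the mean estimated by $\mathrm{Proj}$ by at most $\lambda\|x^*-x\|$. So Lemma 5.3, and with it Theorem 5.5, holds with $\lambda^2$ in place of $\epsilon$.

For the lower bound, take $D=\lfloor c\lambda^4d^2\rfloor$. In the construction of Appendix F.2, set $S=1$, let $U$ be uniform and independent of $X$, and put
$$t=\big(v_0U-\langle X,\ell_z\rangle\big)/\|h_z\|.$$
Then $a$ is $O(1)$-sub-Gaussian and $\|\mathbb Eaa^\top-I\|\le C(\rho_z+d^2\delta)\le\lambda$. We still have $|t|\le2+|s|/3$, so (i)–(iii) follow as before.

Now $\omega=(X,\ v_0U+\eta)$ has a law $\nu$ that does not depend on $z$. Taking $\nu_z=\nu$ gives $\mathcal D_z=\mathcal P_z$, so there are no outliers. Apply Proposition F.1. ∎

## H Background

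**Theorem H.1** ([9], Proposition 1.6 and Appendix A.2). *Draw $b$ i.i.d. points with mean $\mu$ and unknown covariance $\Sigma$, and let an adversary replace at most $\epsilon b$ of them. If $\epsilon+L/b\le c$, a polynomial-time algorithm given $\epsilon$ and $L$ returns $\hat\mu$ such that, with probability at least $1-e^{-L}$,*
$$\|\hat\mu-\mu\|\lesssim\sqrt{\mathrm{tr}(\Sigma)/b}+\sqrt{\|\Sigma\|(\epsilon+L/b)}.$$

**Theorem H.2** ([12], Theorem 1.2). *Draw $C(r/\epsilon^2)\,\mathrm{polylog}(re^L/\epsilon)$ samples with $a\sim N(0,I_r)$ and $y=\langle a,\beta\rangle+\eta$, where $\eta$ is independent centered Gaussian noise. Let an adversary replace an $\epsilon\le c$ fraction of them. With probability at least $1-e^{-L}$, a polynomial-time algorithm estimates $\beta$ to within $C\epsilon\log(1/\epsilon)\sqrt{\mathrm{Var}\,y}$.*

**Spherical harmonics** [27].

- (H1) We have $\langle Y_j(z),Y_j(z')\rangle=P_j(\langle z,z'\rangle)$, and the coordinates of the maps $\sqrt{N_j}\,Y_j$ form an orthonormal basis of $L^2(\mathbb S)$. Hence $N_j\mathbb E[\xi(\langle g,z\rangle)Y_j(g)]=p_jY_j(z)$. The traceless part of $z^{\otimes j}$ is $\sqrt{\pi_j}\,Y_j(z)$, where $\pi_j$ is the coefficient of $P_j$ in $q^j$.
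- (H2) $qP_j(q)=\frac{j+k-2}{2j+k-2}P_{j+1}(q)+\frac j{2j+k-2}P_{j-1}(q)$.
- (H3) $P_j(q)=\mathbb E\big(q+\mathrm i\,U\sqrt{1-q^2}\big)^j$, where $U$ is a coordinate of a uniform unit vector of $\mathbb R^{k-1}$.

**Hermite polynomials.** For a standard Gaussian $\zeta$ and unit vectors $u,u'$,
$$\mathbb E\,H_i(\langle\zeta,u\rangle)H_j(\langle\zeta,u'\rangle)=\mathbf 1\{i=j\}\,\langle u,u'\rangle^j.$$
Cramér's inequality states that $|H_j(t)|\le1.09\,e^{t^2/4}$ for all $j$ and $t$.

**VC inequality.** For $b$ i.i.d. points and a class of sets of VC dimension $h$, with probability at least $1-e^{-L}$, all empirical frequencies are within $C\sqrt{(h+L)/b}$ of their means.
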